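\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{The Exact Worst-Case Rate of Softmax Policy Gradient in Finite-Horizon and Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax Policy Gradient (PG) is the most basic policy optimization method in Reinforcement Learning. Its known $\mathcal O(1/t)$ guarantees contain a constant that depends on the whole trajectory of the algorithm and has not been bounded explicitly. In this paper, we determine the worst-case rate of exact, unregularized softmax PG with a constant step size and uniform initialization. For Markov Decision Processes with horizon $H\ge2$ and $A\ge3$ actions, trained from a uniformly random starting horizon, the worst-case optimality gap after $t$ iterations is $\Theta(t^{-1/\kappa})$, where $\kappa=1+(A-2)(A-1)^{H-2}$. The upper and lower bounds differ by a factor that is polynomial in the problem parameters. We also show that the trajectory-dependent constant has worst-case order $\Delta^{\kappa-1}$, where $\Delta$ is the action gap. For discounted problems, we prove an explicit iteration bound which shows that the known doubly exponential lower bound has the correct form, and we identify the worst-case rate as $(\log t)^{-\alpha+o(1)}$ with $\alpha=\log(1/\gamma)/\log(A-1)$.
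\end{abstract}

\section{Introduction}
Policy gradient methods \citep{williams,sutton} are a standard tool of Reinforcement Learning (RL). Their simplest form, softmax Policy Gradient (PG), runs gradient ascent on the logits of a tabular policy in a Markov Decision Process (MDP).

In discounted MDPs with a full support initial distribution, softmax PG converges to the optimal value \citep{agarwal}. \citet{mei} proved a rate of order $1/(c_{\inf}^2t)$, where $c_{\inf}$ is the smallest probability that any iterate assigns to the optimal action. This constant can be extremely small: \citet{li} constructed MDPs that require $|\cS|^{2^{\Omega(1/(1-\gamma))}}$ iterations. In the finite-horizon setting, \citet[Section 3]{klein} meet the same constant and point out that no explicit lower bound on it is known. Two questions have therefore remained open. How many iterations suffice, as a function of the size of the MDP and the accuracy alone? How small can $c_{\inf}$ be?

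We approach these questions through the multi-start objective of \citet{barua}. To analyze the Natural Policy Gradient (NPG), they restart the process at a uniformly random horizon, which gives every visitation measure a floor that does not depend on the policy. For NPG this is a device of the analysis. For softmax PG, the visitation measure multiplies the step size, so training on this objective keeps the effective step size of every state in a fixed interval. Each state then behaves like a bandit whose rewards only improve with time, and we can measure how much one horizon delays the preceding one. To our knowledge, the resulting bounds are the first fully explicit ones for unregularized softmax PG with a constant step size in general tabular MDPs. The contributions are the following.
\begin{itemize}
\item \textbf{Upper bound:} With $A\ge3$ actions and horizon $H\ge2$, the optimality gap is $\mathcal O(t^{-1/\kappa_H})$, where $\kappa_H=1+(A-2)(A-1)^{H-2}$. The prefactor is explicit and polynomial.
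\item \textbf{Matching lower bound:} MDPs with three states attain this rate for every $A\ge3$ and $H\ge2$. Among MDPs with action gap $\Delta$, the smallest value of $c_{\inf}$ has order $\Delta^{\kappa_H-1}$.
\item \textbf{Discounted MDPs:} For the standard discounted objective, a doubly exponential number of iterations always suffices. The worst-case rate is $(\log t)^{-\alpha}$ up to powers of $\log\log t$, where $\alpha=\log(1/\gamma)/\log(A-1)$.
\end{itemize}

\subsection{Related work}
Table~\ref{tab:comp} lists the closest results for the same update rule.

\begin{table}[htbp]
\caption{Exact softmax PG with a constant step size. An upper bound is explicit if it contains no quantity that depends on the trajectory.}\label{tab:comp}
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllcl}
\toprule
\textbf{Paper}&\textbf{Setting}&\textbf{Upper bound on gap}&\textbf{Explicit}&\textbf{Lower bound}\\
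\midrule
\citet{agarwal}&Discounted&Asymptotic&No&--\\
\citet{mei,liu}&Discounted&$\mathcal O(1/t)$&No&$\Omega(1/t)$\\
\citet{li}&Discounted&--&--&$|\cS|^{2^{\Omega(1/(1-\gamma))}}$ iterations\\
\citet{klein}&Finite horizon&$\mathcal O(1/t)$&No&--\\
\midrule
\textbf{This paper}&Finite horizon, multi-start&$\mathcal O(t^{-1/\kappa_H})$&Yes&$\Omega(t^{-1/\kappa_H})$\\
\textbf{This paper}&Discounted&$(\log t)^{-\alpha+o(1)}$&Yes&$(\log t)^{-\alpha-o(1)}$\\
\bottomrule
\end{tabular}}
\end{table}

Slow convergence also occurs in bandits with a nonuniform initial policy \citep{meiescape,huang}. In particular, \citet{wang} prove that $\Omega(x^{-(A-1)})$ iterations are needed when the optimal action starts with probability $x$. Other work obtains better behavior by changing the method, through backward training \citep{klein}, a different parametrization with regularization \citep{labbi}, or gating of the gradient \citep{meiosband}.

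Several of our ingredients come from this literature. Restart distributions go back to \citet{kakade}. Lemmas~\ref{lem:mono} and~\ref{lem:order} are versions of known facts \citep{agarwal,mei,liu}. The asymptotic proof of \citet{agarwal} combines conservation of the sum of the logits with a comparison of each action to an improving one, and our potential function is a quantitative form of that argument. Chaining states so that delays compound is the idea of \citet{li}, and Lemma~\ref{lem:trap} adapts the bandit mechanism of \citet{wang} to rewards that change with time.

\section{Preliminaries}
\subsection{Finite-Horizon Markov Decision Process}
A finite-horizon MDP has finite state and action sets $\cS$ and $\cA$, kernels $P^h$, and rewards $R^h(s,a)\in[0,1]$ for $h\in[H]$. We write $A=|\cA|$ and $m=A-1$, and assume $A\ge3$ unless stated otherwise. The value functions of a nonstationary policy $\pi$ are $V^{\pi,h}$ and $Q^{\pi,h}$, and the optimal ones are $V^{\star,h}$ and $Q^{\star,h}$. At every horizon and state we fix an optimal action and call it $\star$.

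Let $\rho$ be a state distribution with $\rho_{\min}:=\min_s\rho(s)>0$, and let $d_\rho^{h_0\to h,\pi}$ be the law of the state at horizon $h$ when the process starts from $\rho$ at horizon $h_0$. Following \citet{barua}, define
\[
J(\pi):=\frac1H\sum_{h_0=1}^HV^{\pi,h_0}(\rho),\qquad
\bar d^{h,\pi}_\rho:=\frac1H\sum_{h_0=1}^hd_\rho^{h_0\to h,\pi}.
\]
The term $h_0=h$ gives their floor:
\begin{equation}\label{eq:floor}
\rho(s)/H\le\bar d^{h,\pi}_\rho(s)\le1\qquad\text{for all }\pi,h,s.
\end{equation}
Softmax PG uses $\pi_\theta^h(a\mid s)\propto\exp\theta^h(s,a)$, starts at $\theta_0=0$, and sets $\theta_{t+1}=\theta_t+\eta\nabla_\theta J(\pi_{\theta_t})$. With $\pi_t:=\pi_{\theta_t}$, the policy gradient theorem gives
\begin{equation}\label{eq:PG}
\theta^h_{t+1}(s,a)=\theta^h_t(s,a)+\eta\,\bar d^{h,\pi_t}_\rho(s)\,\pi_t^h(a\mid s)\big(Q^{\pi_t,h}(s,a)-V^{\pi_t,h}(s)\big).
\end{equation}

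We call $k=H-h+1$ the \emph{level} of horizon $h$, and define the normalized gaps
\[
g^k_t(s,a):=\frac{V^{\star,h}(s)-Q^{\pi_t,h}(s,a)}H,\qquad
e^k_t(s):=\frac{V^{\star,h}(s)-V^{\pi_t,h}(s)}H,\qquad
E^k_t:=\max_{j\le k}\max_se^j_t(s).
\]
They lie in $[0,1]$. When the level and state are fixed, we drop them from the notation. Then \eqref{eq:PG} reads
\begin{equation}\label{eq:local}
\theta_{t+1}(a)=\theta_t(a)+w_t\,\pi_t(a)\big(e_t-g_t(a)\big),\qquad e_t=\sum_a\pi_t(a)g_t(a),\qquad\theta_0=0,
\end{equation}
with weight $w_t=\eta H\bar d^{h,\pi_t}_\rho(s)$. Note that $\sum_a\theta_t(a)=0$ for all $t$.

\begin{assum}\label{ass}
$M\ge\max\{64,H,A\}$ is an integer, and every state at level $k$ follows \eqref{eq:local} with weights $M^{-k}\le w_t\le1/4$.
\end{assum}
By \eqref{eq:floor}, the update \eqref{eq:PG} has $1/M\le w_t\le1/4$, and so satisfies Assumption~\ref{ass}, when
\begin{equation}\label{eq:M}
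0<\eta\le\frac1{4H},\qquad M:=\Big\lceil\max\Big\{64,\,H,\,A,\,\frac1{\eta\rho_{\min}}\Big\}\Big\rceil.
\end{equation}
We let the floor decay with the level because this also covers discounting. Finally, set
\[
\kappa_1:=1,\qquad\kappa_k:=1+(A-2)(A-1)^{k-2}\quad(k\ge2).
\]
Thus $\kappa_2=m$, $\kappa_{k+1}=m(\kappa_k-1)+1$ for $k\ge2$, and $m^{k-1}/2\le\kappa_k\le m^{k-1}$.

\subsection{Discounted MDP}
In an MDP with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$, softmax PG is gradient ascent on $V^{\pi_\theta}(\rho)$ from $\theta_0=0$. We assume $0<\eta\le(1-\gamma)^2/4$ and put $g_t:=(1-\gamma)(V^\star-Q^{\pi_t})$ and $e_t:=(1-\gamma)(V^\star-V^{\pi_t})$. Each state again follows \eqref{eq:local}, with $w_t=\eta\,d^{\pi_t}_\rho(s)/(1-\gamma)^2$, where $d^\pi_\rho\ge(1-\gamma)\rho$ is the discounted visitation distribution. Hence
\begin{equation}\label{eq:wdisc}
\frac{\eta\rho_{\min}}{1-\gamma}\le w_t\le\frac\eta{(1-\gamma)^2}\le\frac14.
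\end{equation}

Section~\ref{sec:upper} gives the finite-horizon upper bound, Section~\ref{sec:lower} the matching lower bound, and Section~\ref{sec:disc} the discounted results. The main text states the lemmas on which these results rest. All proofs are in the Appendix.

\section{Upper Bound}\label{sec:upper}
The first three lemmas concern one state of a finite-horizon or discounted MDP in which all states follow \eqref{eq:local} with weights in $(0,1/4]$.

\begin{lem}[Monotone Improvement]\label{lem:mono}
The one-step improvement $I_t:=e_t-\sum_a\pi_{t+1}(a)g_t(a)$ satisfies
\[
\frac{w_t}2\sum_a\pi_t(a)^2\big(e_t-g_t(a)\big)^2\le I_t\le e_t^2.
\]
Moreover, $e_{t+1}\le e_t-I_t$, and every $g_t(a)$ is nonincreasing in $t$.
\end{lem}

\begin{lem}[Order Preservation]\label{lem:order}
For any two actions $a,a'$, the difference $y_t=\theta_t(a)-\theta_t(a')$ satisfies
\begin{equation}\label{eq:diff}
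y_{t+1}-y_t=w_t\Big[\big(\pi_t(a)-\pi_t(a')\big)\big(e_t-g_t(a)\big)+\pi_t(a')\big(g_t(a')-g_t(a)\big)\Big].
\end{equation}
If $y_t\ge0$ and $g_t(a)\le g_t(a')$, then $y_{t+1}\ge0$.
\end{lem}

Write $f_t:=g_t(\star)$. This is the error that a state inherits from its successors. The next lemma bounds the time that the state needs to catch up with them.

\begin{lem}[Escape Lemma]\label{lem:escape}
Suppose that $w_t\ge\omega>0$ for all $t$. Fix an integer $\sigma\ge0$ and $\xi\in(0,1]$, and let
\[
q:=2-\frac1m,\qquad G:=1+4\sum_{j<\sigma}w_j(f_j+\xi)^q,\qquad B:=\Big(\frac{2mG}\xi\Big)^m.
\]
Then $1/\pi_t(\star)\le\xi B$ for all $t\le\sigma$. Moreover, every $t$ with $e_t>f_\sigma+\xi$ satisfies $1/\pi_t(\star)\le\xi B$ and $t\le\sigma+3B/\omega$.
\end{lem}

The proof uses the potential
\begin{equation}\label{eq:X}
X(\pi,g):=\max_{b\ne\star}\ \frac{\pi(b)}{\pi(\star)}\prod_{a\ne\star,b}\max\Big\{1,\frac{\pi(a)g(a)}{\zeta\,\pi(\star)}\Big\},\qquad\zeta:=\frac\xi{2m}.
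\end{equation}
The probability of $\star$ can keep falling after its advantage has become positive. In contrast, $X$ decreases whenever that advantage is at least $\xi$. Applying the lemma level by level gives our first main result.

\begin{thm}[Explicit Convergence Rate]\label{thm:upper}
Under Assumption~\ref{ass}, $E^k_t\le M^{40}(t+1)^{-1/\kappa_k}$ for all $k\in[H]$ and $t\ge0$. In particular, the update \eqref{eq:PG} with $\eta$ and $M$ as in \eqref{eq:M} satisfies, for every MDP, horizon $h$, and state $s$,
\[
V^{\star,h}(s)-V^{\pi_t,h}(s)\le HM^{40}\,(t+1)^{-1/\kappa_{H-h+1}}.
\]
\end{thm}

The objective enters only through the weights. The theorem therefore also covers gradient ascent on the single-start objective $V^{\pi,1}(\rho)$, provided that every state has probability at least $\rho_{\min}/H$ at every horizon under every policy.

\begin{rem}[Two actions]\label{rem:two}
For $A=2$ the formula gives $\kappa_k=1$, and the upper bound holds up to a logarithm and a larger prefactor: under \eqref{eq:M}, $e^k_t(s)\le(1+M)^k(1+\log(1+t))/t$ for $t\ge1$. An exponent that deteriorates with the horizon thus requires a third action.
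\end{rem}

\section{Matching Lower Bound}\label{sec:lower}
We label the actions $\star,b,c_1,\dots,c_n$, where $n=A-2$. The actions $c_i$ are identical, so their logits agree, and we write $c$ for any one of them. At a given state, define
\[
y_t:=\theta_t(b)-\theta_t(c),\qquad D_t:=g_t(c)-g_t(b),\qquad W_t:=\ee^{-\theta_t(\star)}-\ee^{-\theta_t(b)},
\]
and $\Lambda_t:=g_t(\star)-g_t(b)-(e_t-g_t(b))^2$. The next lemma shows that if $b$ leads $\star$ and is better than $c$, then $\star$ remains unlikely for a long time.

\begin{lem}[Trapping Lemma]\label{lem:trap}
Suppose that $0<\omega\le w_t\le1/4$. With $Z_t:=\sum_a\ee^{\theta_t(a)}$, we always have
\begin{equation}\label{eq:W}
W_{t+1}\ge W_t+w_t\Lambda_t/Z_t.
\end{equation}
Let $R,\mu,\nu>0$. Suppose that $W_\sigma\ge2R^{m/A}$, and that $y_t\ge0$, $D_t\ge\nu$, and $\Lambda_t\ge-\mu$ for all $t\ge\sigma$. Set
\[
\tau:=\frac{\omega\nu}{2A},\qquad L:=\frac1\tau\Big(\frac{\tau R}{m\mu}\Big)^m.
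\]
Then $\mu\,\pi_t(\star)\le1/(t-\sigma+1)$ whenever $1\le t-\sigma+1\le L$.
\end{lem}

\begin{defi}[Hard instances]\label{def:inst}
Let $H\ge2$, let $N\ge1000$ be an integer, and put
\[
\delta:=M^{-N},\qquad\delta_k:=(1+1/k)\,\delta,\qquad\beta:=M^{-13},\qquad\Gamma_k:=M^{10k}.
\]
The states are $x,z,o$, and any further states behave like $o$. An action of cost $\ell$ has reward $1-H\ell$. The state $o$ is absorbing and has cost $0$. At $z$, every action has cost $0$ and moves to $x$ or $z$ with probability $1/2$ each. At $x$, the costs and successors are as follows, and all unassigned probability goes to $o$.
\begin{center}
\begin{tabular}{llll}
\toprule
Level&$\star$&$b$&$c$\\
\midrule
$1$&$0$&$\beta$&$\beta$\\
$2$&$0$; to $x$&$\delta_2$&$2\beta$\\
$k+1\ge3$&$0$; to $x$&$\delta_{k+1}$; to $x$ with prob.\ $1/\Gamma_k$&$\delta_{k+1}+v_k/\Gamma_k$; to $z$ with prob.\ $\lambda_k$\\
\bottomrule
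\end{tabular}
\end{center}
The free parameters are $\lambda_k\in[0,1]$ and $v_k\in[0,2\delta]$ for $2\le k<H$.
\end{defi}

\begin{prop}\label{prop:hard}
Suppose that Assumption~\ref{ass} holds on these instances, and that the weights are continuous functions of $(\lambda,v)$ and the current logits. Then there are parameters $(\lambda,v)$ and a time $T_H\ge M^{(N-270)\kappa_H}$ such that, at state $x$ and level $H$,
\[
\pi_{T_H}(\star)\le M^{-(N-270)(\kappa_H-1)}\qquad\text{and}\qquad e_t\ge\delta/2\quad\text{for all }t\le T_H.
\]
\end{prop}

\begin{thm}[Matching Lower Bound]\label{thm:lower}
Let $|\cS|\ge3$, $A\ge3$, and $H\ge2$. Let $\rho$ have full support, and let $\eta$ and $M$ be as in \eqref{eq:M}. For every $t\ge1$ there is an MDP on which the update \eqref{eq:PG} satisfies
\[
V^{\star,1}(\rho)-V^{\pi_t,1}(\rho)\ge M^{-1001}\,t^{-1/\kappa_H}.
\]
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case gap at every iteration up to a fixed power of $M$, which we have not optimized. With the other parameters fixed, the worst-case number of iterations for accuracy $\eps$ is
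\[
\Theta\big(\eps^{-1-(A-2)(A-1)^{H-2}}\big).
\]
For example, three actions and horizon seven give $\Theta(\eps^{-33})$, while NPG with a suitable constant step size needs $\mathcal O(H^2/\eps)$ iterations \citep[Theorem 1]{barua}. The hard MDP depends on $t$, so the lower bound is compatible with an $\mathcal O(1/t)$ rate on each fixed MDP.

\paragraph{Discussion:} Suppose that level $k$ stays on a plateau until time $T$. During this period $\star$ looks bad at level $k+1$. If the other $m$ actions remain nearly tied, they share what $\star$ loses, and its logit falls to about $-\frac mA\log(\delta T)$. Once level $k$ improves, $b$ separates from the copies of $c$, and Lemma~\ref{lem:trap} gives a plateau of length $T'$ with $\delta T'\approx(\delta T)^m$. The difficulty is that ties are unstable under PG. The parameter $\lambda_k$ controls an early perturbation that restores the tie at time $T$. Upper levels affect the weights of lower levels, so we choose all parameters together using Brouwer's fixed point theorem.

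\subsection{The Trajectory-Dependent Constant}
Call an MDP \emph{$\Delta$-separated} if, at every horizon and state, either all actions have the same reward and transition law, or $Q^{\star,h}(s,a)\le V^{\star,h}(s)-\Delta$ for all $a\ne\star$. Let $c_{\inf}:=\inf_t\min_{h,s}\pi^h_t(\star\mid s)$. The following result answers the question of \citet{klein} for the multi-start objective.

\begin{cor}\label{cor:c}
Let $H\ge2$ and $\Delta\in(0,1]$, and run \eqref{eq:PG} under \eqref{eq:M}. Every $\Delta$-separated MDP has $c_{\inf}\ge(M^{-82}\Delta)^{\kappa_H-1}$. If $|\cS|\ge3$ and $\Delta\le M^{-1000}$, then some $\Delta$-separated MDP has $c_{\inf}\le(M^{271}\Delta)^{\kappa_H-1}$.
\end{cor}

\section{Discounted MDPs}\label{sec:disc}
In the discounted setting, \eqref{eq:wdisc} supplies the floor, so the objective needs no modification. We define $c_{\inf}$ and separation as above, without the horizon index, and set
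\[
\alpha:=\frac{\log(1/\gamma)}{\log(A-1)},\qquad\eps_0:=\|V^\star-V^{\pi_0}\|_\infty\le\frac1{1-\gamma}.
\]

\begin{thm}[Explicit Iteration Bound]\label{thm:disc}
Let $0<\eps\le\eps_0$. In every discounted MDP with at most $A$ actions per state, $\|V^\star-V^{\pi_t}\|_\infty\le\eps$ for all
\[
t\ge\frac1\eta\left(\frac{14A}{(1-\gamma)^4\rho_{\min}\,\eps}\right)^{2A^2(\eps_0/\eps)^{1/\alpha}}.
\]
If the MDP is $\Delta$-separated and $\|V^\star-V^{\pi_T}\|_\infty\le\Delta/2$, then $c_{\inf}\ge(8A(1+T))^{-(A-1)}$.
\end{thm}

The two parts together make the constant of \citet{mei} explicit. We next compare with \citet[Theorem 1]{li}, who take $A=3$, uniform $\rho$, constant $\eps$, and $|\cS|\gtrsim(1-\gamma)^{-6}$, and show that $\eta^{-1}|\cS|^{2^{\Omega(1/(1-\gamma))}}$ iterations can be necessary. In that regime, Theorem~\ref{thm:disc} shows that
\[
\eta^{-1}|\cS|^{2^{\mathcal O(\log(2+\eps_0)/(1-\gamma))}}
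\]
iterations suffice. Their bound is therefore tight up to a logarithmic factor in the top exponent. The dependence on the accuracy can be determined more precisely.

\begin{cor}[Worst-Case Discounted Rate]\label{cor:disc}
Fix $\gamma$, $A\ge3$, and $\eta\le(1-\gamma)^2/4$. Let $\mathcal E(t)$ be the supremum of $\|V^\star-V^{\pi_t}\|_\infty$ over MDPs with $A$ actions, at most $\log t$ states, and uniform $\rho$. There is $C=C(\gamma,A,\eta)$ such that, for all large $t$,
\[
\frac{(\log t)^{-\alpha}}{C(\log\log t)^{1000}}\le\mathcal E(t)\le C(\log\log t)^\alpha(\log t)^{-\alpha}.
\]
The lower bound uses $\mathcal O(\log\log t)$ states.
\end{cor}

\section{Conclusion}
We have determined the worst-case exponent of exact softmax PG for multi-start finite-horizon MDPs and for discounted MDPs, and we have bounded the trajectory-dependent constant of earlier analyses. In both settings, each additional step of planning can raise the delay to the power $A-1$, and essentially no more.

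The results require exact gradients, uniform initialization, and a visitation floor. It remains to find the best polynomial prefactors, and to decide whether the same exponents govern PG with sampled gradients.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

At a fixed state, we write $p_t:=\pi_t(\star)$ and $\chi_t(a):=\theta_{t+1}(a)-\theta_t(a)$. By \eqref{eq:local}, $\sum_a\chi_t(a)=0$ and $\sum_a|\chi_t(a)|\le1/4$. In particular, the difference of two logits changes by at most $1/4$ in one step.

\section{Upper Bound Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\varphi(a):=\pi_t(a)(e_t-g_t(a))$, so that $\chi_t=w_t\varphi$ and $\sum_a\varphi(a)=0$. Then
\[
I_t=\frac{\sum_a\varphi(a)\big(\ee^{\chi_t(a)}-1\big)}{\sum_a\pi_t(a)\ee^{\chi_t(a)}}.
\]
For $|\chi|\le1/4$, both $\ee^\chi$ and $(\ee^\chi-1)/\chi$ lie in $[\ee^{-1/4},\ee^{1/4}]$. Hence $\frac12w_t\sum_a\varphi(a)^2\le I_t\le2w_t\sum_a\varphi(a)^2$. The positive entries of $\varphi$ sum to at most $e_t$, and the negative entries have the same total magnitude. So $\sum_a\varphi(a)^2\le2e_t^2$, which gives $I_t\le e_t^2$. Next,
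\begin{equation}\label{eq:rec}
e_t-e_{t+1}=I_t+\sum_a\pi_{t+1}(a)\big(g_t(a)-g_{t+1}(a)\big).
\end{equation}
Here $g_t(a)-g_{t+1}(a)$ is the expectation of $e_t-e_{t+1}$ at the successor state, multiplied by $\gamma$ in the discounted case. Unrolling \eqref{eq:rec} shows that all these differences are nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Subtracting the two updates gives \eqref{eq:diff}. Since $|\pi_t(a)-\pi_t(a')|\le|y_t|$, the hypotheses imply $y_{t+1}\ge y_t-y_t/4\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $X_t:=X(\pi_t,g_t)$. From \eqref{eq:X} and $\pi_t(a)g_t(a)\le e_t$,
\begin{equation}\label{eq:Xb}
\frac{1-p_t}{mp_t}\le X_t\le p_t^{-m}\max\{1,e_t/\zeta\}^{m-1},\qquad X_0\le\zeta^{1-m}.
\end{equation}

\emph{One step.} By Lemma~\ref{lem:mono}, $X_{t+1}\le X(\pi_{t+1},g_t)$. Let $b$ attain the maximum in $X(\pi_{t+1},g_t)$. Let $\mathcal B$ consist of $b$ and all $a\ne\star$ with $\pi_{t+1}(a)g_t(a)>\zeta p_{t+1}$. Selecting the same factors gives a lower bound on $X_t$, so
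\[
\log\frac{X_{t+1}}{X_t}\le\sum_{a\in\mathcal B}\big(\chi_t(a)-\chi_t(\star)\big)=-(|\mathcal B|+1)\chi_t(\star)-\sum_{a\notin\mathcal B\cup\{\star\}}\chi_t(a).
\]
For $a\notin\mathcal B\cup\{\star\}$ we have $-\chi_t(a)\le w_t\pi_t(a)g_t(a)\le\ee^{1/4}w_t\zeta p_t$. There are fewer than $m$ such actions. Therefore
\begin{equation}\label{eq:drift}
\log\frac{X_{t+1}}{X_t}\le w_tp_t\big[\xi-(|\mathcal B|+1)(e_t-f_t)\big],\qquad1\le|\mathcal B|\le m.
\end{equation}
Call $t$ \emph{good} if $e_t\ge f_t+\xi$. At a good time, \eqref{eq:drift} gives
\begin{equation}\label{eq:good}
X_{t+1}\le X_t\,\ee^{-\omega p_t\xi}.
\end{equation}

\emph{Times up to $\sigma$.} Suppose that $t$ is not good. Then \eqref{eq:Xb} gives $p_tX_t^{1/m}\le((f_t+\xi)/\zeta)^{1-1/m}$, and \eqref{eq:drift} gives $\frac1m\log(X_{t+1}/X_t)\le2w_tp_t(f_t+\xi)\le1$. Since $\ee^s-1\le2s$ on $[0,1]$,
\[
X_{t+1}^{1/m}-X_t^{1/m}\le4w_t\,\zeta^{-(1-1/m)}(f_t+\xi)^q.
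\]
By \eqref{eq:good}, this also holds at good times. Summing yields $X_t\le\zeta^{1-m}G^m=\zeta B$ for $t\le\sigma$. Note that $\zeta B\ge1/\zeta\ge1$. Whenever $X_t\le\zeta B$, \eqref{eq:Xb} thus gives $1/p_t\le1+mX_t\le\xi B$.

\emph{Times after $\sigma$.} Let $t>\sigma$ and $e_t>f_\sigma+\xi$. By monotonicity, every $j\in[\sigma,t]$ is good, so $X_t\le X_\sigma\le\zeta B$. Put $Y_j:=X_j+\log X_j$. By \eqref{eq:Xb}, $p_j(X_j+1)\ge1/m$. Hence \eqref{eq:good} gives
\[
Y_j-Y_{j+1}\ge\tfrac12\omega\xi\,p_j(X_j+1)\ge\omega\zeta.
\]
We have $Y_\sigma\le2\zeta B$. Also $\xi\le e_t-f_t\le1-p_t$, so $X_t\ge\zeta$ and $Y_t\ge\log\zeta\ge-1/\zeta\ge-\zeta B$. It follows that $(t-\sigma)\omega\zeta\le3\zeta B$.
\end{proof}

This proof uses only that the state has between $2$ and $m+1$ actions. With a single action, $e_t=f_t$ and the lemma is trivial. The lemma therefore also holds at states with fewer than $A$ actions.

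\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $C_1:=M^4$ and $C_{k+1}:=(M^{4k}C_k)^m$. Then
\[
\frac{\log_MC_k}{m^{k-1}}\le4+4\sum_{j\ge1}j\,2^{1-j}=20,
\]
so $C_k\le M^{40\kappa_k}$. It suffices to prove, by induction on $k$, that
\begin{equation}\label{eq:ind}
(t+1)(E^k_t)^{\kappa_k}\le C_k\qquad\text{for all }t\ge0.
\end{equation}

At level $1$ we have $f_t=0$. By Lemma~\ref{lem:order}, $\star$ always has the largest logit, so $p_t\ge1/A$. Lemma~\ref{lem:mono} gives $e_{t+1}\le e_t-e_t^2/C_1$. Hence $E^1_t\le(1+t/C_1)^{-1}$, which implies \eqref{eq:ind} for $k=1$.

Assume \eqref{eq:ind} for $k$, and write $C=C_k$ and $\kappa=\kappa_k$. Fix $\eps\in(0,1]$ and set $\xi:=\eps/(2\kappa)$. Let $\sigma$ be the first time with $E^k_\sigma\le\eps-\xi$. Since $(\eps-\xi)^\kappa\ge\eps^\kappa/2$, we have $\sigma\le2C\eps^{-\kappa}$. At any state of level $k+1$, we have $f_t\le E^k_t$. Thus $f_\sigma+\xi\le\eps$, and $f_t+\xi\le2E^k_t$ for $t<\sigma$. The quantity $G$ of Lemma~\ref{lem:escape} therefore satisfies $G\le1+4\sum_{t<\sigma}(E^k_t)^q$.

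If $k=1$, then $q\ge3/2$ shows that the sum is at most $1+2C$, so $G\le33C$. If $k\ge2$, then $q/\kappa\le3/4$, and \eqref{eq:ind} bounds the sum by $4C^{q/\kappa}\sigma^{1-q/\kappa}\le8C\eps^{q-\kappa}$. So $G\le33C\eps^{q-\kappa}$. We have $\kappa_2=m$, and $m(\kappa+1-q)=\kappa_{k+1}$ for $k\ge2$. In both cases, therefore,
\[
B=(4m\kappa G/\eps)^m\le\bar B:=(132\,m\kappa C)^m\eps^{-\kappa_{k+1}}.
\]
Suppose that $E^{k+1}_t>\eps$. Then either $t<\sigma$, or some state of level $k+1$ has $e_t>f_\sigma+\xi$. By Lemma~\ref{lem:escape} with $\omega=M^{-k-1}$,
\[
t+1\le\sigma+1+3M^{k+1}\bar B\le4M^{k+1}\bar B\le C_{k+1}\eps^{-\kappa_{k+1}}.
\]
The last step uses $(4M^{k+1})^{1/m}\le2M^k$, $m\kappa\le M^k$, and $264\le M^2$. Letting $\eps$ increase to $E^{k+1}_t$ proves \eqref{eq:ind} for $k+1$. For later use, Lemma~\ref{lem:escape} also shows that, at level $k+1$,
\begin{equation}\label{eq:pfloor}
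e_t>\eps\quad\Longrightarrow\quad p_t\ge\eps^{\kappa_{k+1}-1}/C_{k+1}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:two}]
Lemma~\ref{lem:mono} holds for two actions as well. Let $y_t:=-2\theta_t(\star)$ and $\psi(y):=y+\ee^y$. Then $\psi'(y_t)=1/p_t$ and $y_{t+1}-y_t=-2w_tp_t(e_t-f_t)$. Over one step, $\psi'$ changes by a factor of at most $2$, so
\[
\psi(y_{t+1})-\psi(y_t)\le-w_t(e_t-f_t)_++4w_t(f_t-e_t)_+\le f_t-(e_t-f_t)/M.
\]
Since $e_t-f_t\le1-p_t$, the quantity $\ee^{-y_t}=p_t/(1-p_t)$ grows by at most $1$ per step. Hence $\psi(y_T)\ge-\log(1+T)$, and
\[
\sum_{t<T}e_t\le(1+M)\sum_{t<T}f_t+M\big(1+\log(1+T)\big).
\]
The value $f_t$ is a fixed average of errors at the level below. Induction gives $\sum_{t<T}e^k_t(s)\le((1+M)^k-1)(1+\log(1+T))$, and the left side is at least $Te^k_T(s)$.
\end{proof}

\section{Lower Bound: Supporting Lemmas and Proofs}
\subsection{The Trapping Lemma}
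Put $u_t:=-\frac Am\theta_t(\star)$. Since the logits sum to zero,
\begin{equation}\label{eq:coord}
\theta_t(b)=\frac{u_t}A+\frac nmy_t,\qquad\theta_t(b)-\theta_t(\star)=u_t+\frac nmy_t,\qquad\theta_t(c)-\theta_t(\star)=u_t-\frac{y_t}m.
\end{equation}
We also have
\begin{equation}\label{eq:advb}
e_t-g_t(b)=p_t\big(g_t(\star)-g_t(b)\big)+n\pi_t(c)D_t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Apply $\ee^{-\chi}\ge1-\chi$ to $\chi_t(\star)$, and $\ee^{-\chi}\le1-\chi+\chi^2$ to $\chi_t(b)$. Since $\ee^{-\theta_t(a)}\pi_t(a)=1/Z_t$, we obtain
\[
W_{t+1}-W_t\ge\frac{w_t}{Z_t}\Big[g_t(\star)-g_t(b)-w_t\pi_t(b)\big(e_t-g_t(b)\big)^2\Big],
\]
which implies \eqref{eq:W}. Write $j=t-\sigma+1$. We prove by induction that, for $1\le j\le L$,
\begin{equation}\label{eq:boot}
W_t\ge R^{m/A}\qquad\text{and}\qquad\ee^{y_t}\ge\tau j.
\end{equation}
This holds for $j=1$, because $\tau\le1$. Whenever \eqref{eq:boot} holds, we have $\ee^{u_t}\ge R$ and $\theta_t(b)>\theta_t(\star)$. Together with $y_t\ge0$, this gives $\pi_t(b)\ge1/A$. By \eqref{eq:coord} and $n/m=1-1/m$, we then also have
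\begin{equation}\label{eq:cons}
Z_t\ge R^{1/A}(\tau j)^{n/m},\qquad p_t\le\frac1{R(\tau j)^{n/m}}\le\frac{(\tau L)^{1/m}}{R\,\tau j}=\frac1{m\mu j}.
\end{equation}
Thus \eqref{eq:boot} implies the lemma.

Suppose that \eqref{eq:boot} holds up to index $j$ and that $j+1\le L$. By \eqref{eq:W} and \eqref{eq:cons},
\[
W_\sigma-W_{t+1}\le\mu R^{-1/A}\sum_{i=1}^j(\tau i)^{-n/m}\le\mu R^{-1/A}\,\frac{m(\tau L)^{1/m}}\tau=R^{m/A}.
\]
This is the first claim at index $j+1$. For the second claim, if $\ee^{y_t}>2\tau L$, then $\ee^{y_{t+1}}\ge\tau L\ge\tau(j+1)$. Otherwise,
\[
\frac{p_t}{\pi_t(c)}=\ee^{y_t/m-u_t}\le\frac{(2\tau L)^{1/m}}R\le\frac\tau\mu\le\frac\nu{2\mu}.
\]
By \eqref{eq:advb}, $e_t-g_t(b)\ge-\mu p_t$. Hence \eqref{eq:diff} gives
\[
y_{t+1}-y_t\ge w_t\big(\nu\pi_t(c)-\mu p_t\big)\ge\tfrac12\omega\nu\,\pi_t(b)\ee^{-y_t}\ge\tau\ee^{-y_t},
\]
and so $\ee^{y_{t+1}}\ge\ee^{y_t}+\tau$.
\end{proof}

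\subsection{The Hard Instances}
In Definition~\ref{def:inst}, every state has an action of cost zero, so $g_t$ and $e_t$ are expected total costs. Write $e^k_t:=e^k_t(x)$, $K^k_t:=e^k_t(z)$, and $e^0_t:=0$. Then $K^1_t=0$ and $K^{k+1}_t=(e^k_t+K^k_t)/2$. Consequently $E^k_t=\max_{j\le k}e^j_t$, and
\begin{equation}\label{eq:K}
2^{-k}E^{k-1}_t\le K^k_t\le E^{k-1}_t\qquad(k\ge2).
\end{equation}
Every trajectory costs at most $2\beta+2H\delta\le3\beta$, so $kE^k_t\le1/2$.

\begin{lem}\label{lem:est}
Under Assumption~\ref{ass}, the following hold for all parameters $(\lambda,v)$.
\begin{enumerate}
\item[(i)] $E^k_{t+1}\ge E^k_t-k(E^k_t)^2$, and $E^1_t\ge\beta/(2t+2)$.
\item[(ii)] If $t\ge U_k:=(M^{41}/\delta)^{\kappa_k}$, then $E^k_t\le\min\{\delta/2,\ M^{k+5}/t\}$.
\item[(iii)] Let $1\le k<H$, and suppose that $y_t\ge0$ at state $x$ and level $k+1$ for all $t\ge T$. If $e^{k+1}_t\le\delta_{k+1}+M^{k+5}E^k_t$ holds at $t=T$, then it holds for all $t\ge T$.
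\end{enumerate}
\end{lem}

\begin{proof}
(i) Unroll \eqref{eq:rec} over at most $k$ levels and use $I_t\le(E^k_t)^2$. For $k=1$, this gives $1/E^1_{t+1}\le1/E^1_t+2$. The second claim follows from $E^1_0\ge\beta/2$.

(ii) For $t\ge t_0:=\lfloor U_k/2\rfloor$, Theorem~\ref{thm:upper} gives $E^k_t\le2\delta/M\le\delta/2$. At $x$, every action other than $\star$ costs at least $\delta$, so $p_t\ge1/2$ there at all levels up to $k$. Let $S_t:=\sum_{j\le k}e^j_t$. At level $j$ we have $f_t=e^{j-1}_t$. By telescoping, some $j\le k$ satisfies $e^j_t-e^{j-1}_t\ge E^k_t/k\ge S_t/k^2$. Lemma~\ref{lem:mono} gives $S_{t+1}\le S_t-M^{-k}S_t^2/(8k^4)$. For $t\ge U_k$, we conclude that $E^k_t\le S_t\le8k^4M^k/(t-t_0)\le M^{k+5}/t$.

(iii) Write $r_t:=e^{k+1}_t-\delta_{k+1}$, $E_t:=E^k_t$, and $F:=M^{k+5}$. Assume that $r_t\le FE_t$ for some $t\ge T$. If $r_t\le2E_t$, then $r_{t+1}\le2E_t\le4E_{t+1}$ by (i). Suppose instead that $r_t>2E_t$. Since $y_t\ge0$, one of $\star,b$ has probability at least $1/A$. Both satisfy $g_t(a)\le\delta_{k+1}+E_t$, and hence $e^{k+1}_t-g_t(a)\ge r_t/2$. Lemma~\ref{lem:mono} gives
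\[
r_{t+1}\le r_t-\frac{r_t^2}{8A^2M^{k+1}}\le r_t-\frac kFr_t^2.
\]
The last expression is increasing on $[0,F/(2k)]$, and this interval contains $FE_t$. By (i), $r_{t+1}\le F(E_t-kE_t^2)\le FE_{t+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{Time scales.} Define
\[
T_2:=(M^{-45}/\delta)^m,\qquad T_{k+1}:=\delta^{-1}\big(\delta T_kM^{-30k}\big)^m.
\]
The integers $r_k:=\log_M(\delta T_k)$ satisfy $r_2=(m-1)N-45m$ and $r_{k+1}=m(r_k-30k)$. Since $\sum_{j\ge2}j\,2^{2-j}=6$,
\[
r_k\ge m^{k-2}\big((m-1)N-45m-180\big)\ge(\kappa_k-1)(N-270).
\]
We also have $N\ge1000$, $\kappa_k-1\ge k/2$, and $\kappa_k\ge\frac32\kappa_{k-1}$ for $k\ge2$. Therefore
\begin{equation}\label{eq:scales}
T_k\ge M^{(N-270)\kappa_k},\qquad\delta T_k\ge M^{15k},\qquad T_k\ge2U_{k-1}\qquad(k\ge2).
\end{equation}

\emph{Choice of parameters.} Let $y^{k+1}_t$ denote $y_t$ at state $x$ and level $k+1$. Consider the map that replaces, simultaneously for $2\le k<H$,
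\[
\lambda_k\ \text{ by the projection of }\lambda_k-y^{k+1}_{T_k}\text{ onto }[0,1],\qquad v_k\ \text{ by }\min\{e^k_{T_k},2\delta\}.
\]
This is a continuous map of the parameter box into itself. By Brouwer's theorem it has a fixed point, which we use from now on. For $H=2$ there is nothing to choose.

We prove the following statements at state $x$ and level $k$, for $2\le k\le H$:
\[
\text{(a)}\quad e^k_t\le\delta_k+M^{k+4}E^{k-1}_t\ \text{ for all }t\ge0,\qquad\qquad\text{(b)}\quad\delta_k\,p_{T_k}\le1/T_k.
\]
At level $H$, (b) gives $p_{T_H}\le M^{-r_H}$ and $e^H_{T_H}\ge\delta(1-p_{T_H})\ge\delta/2$. The proposition then follows by monotonicity.

\emph{Level $2$.} The gaps of $\star,b,c$ are $E^1_t$, $\delta_2$, and $2\beta$. Thus $D_t\ge\beta$, and $y_t\ge0$ by Lemma~\ref{lem:order}. Since $e^2_0\le2\beta\le4E^1_0$, Lemma~\ref{lem:est}(iii) with $T=0$ gives (a). Using $E^1_t\le\beta=M^{-13}$, we get $(e^2_t-\delta_2)^2\le\delta_2^2+E^1_t/2$. Hence $\Lambda_t\ge E^1_t/2-2\delta$, and \eqref{eq:W} gives
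\[
W_1\ge M^{-2}A^{-1}(\beta/4-2\delta)\ge2M^{-17}.
\]
Since $m/A\ge2/3$, Lemma~\ref{lem:trap} applies with $\sigma=1$, $R=M^{-26}$, $\omega=M^{-2}$, $\nu=\beta$, and $\mu=4\delta$. Here $M^{-17}\le\tau\le1$ and $m\mu\le M^2\delta$, so $L\ge T_2$. This proves (b).

Now assume (a) and (b) at level $k$, where $2\le k<H$. Write $T,\Gamma,\lambda,v,K_t$ for $T_k,\Gamma_k,\lambda_k,v_k,K^k_t$, and put $\xi:=\delta/M^3$. Then
\[
\Gamma/T\le\xi,\qquad v/\Gamma\le\xi,\qquad\delta_k-\delta_{k+1}\ge64\xi.
\]
Below, $g_t,y_t,u_t,p_t,D_t,W_t,\Lambda_t$ refer to state $x$ at level $k+1$, where
\[
g_t(\star)=e^k_t,\qquad g_t(b)=\delta_{k+1}+e^k_t/\Gamma,\qquad g_t(c)=\delta_{k+1}+v/\Gamma+\lambda K_t.
\]

\emph{Step 1: level $k$ is on a plateau.} By (b), $e^k_T\ge\delta_k-1/T$. For $t\ge T/2$, Lemma~\ref{lem:est}(ii) and \eqref{eq:scales} give $E^{k-1}_t\le2M^{k+4}/T$. Then (a) gives $e^k_t\le\delta_k+2M^{2k+8}/T\le2\delta$. The fixed point therefore has $v=e^k_T\ge\delta_k-\xi$, and
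\begin{equation}\label{eq:flat}
K_t\le\Gamma/T\quad(t\ge T/2),\qquad0\le e^k_t-v\le\Gamma/T\quad(T/2\le t\le T).
\end{equation}
For $t\le T$, Lemma~\ref{lem:est}(i) gives $1/T\le4M^{13}E^1_t$. Combining this with (a) and \eqref{eq:K},
\begin{equation}\label{eq:dom}
0\le e^k_t-v\le M^{k+4}E^{k-1}_t+1/T\le M^{2k+14}K_t\le\Gamma K_t\qquad(t\le T).
\end{equation}

\emph{Step 2: $b$ and $c$ are tied at time $T$.} We have $D_t=\lambda K_t-(e^k_t-v)/\Gamma$. If $y_T>0$, the fixed point condition forces $\lambda=0$. Then $D_t\le0$ for $t\le T$, and Lemma~\ref{lem:order} gives $y_T\le0$, a contradiction. If $y_T<0$, then $\lambda=1$. By \eqref{eq:dom}, $D_t\ge0$ for $t\le T$, which gives $y_T\ge0$, again a contradiction. Hence $y_T=0$.

For $t\ge T$ we have $e^k_t\le v$, so $D_t\ge0$ and $y_t\ge0$. For $t\le T$ we have $v\le e^k_t$, so all three gaps are at most $\delta_{k+1}+2E^k_t$. Lemma~\ref{lem:est}(iii) now gives (a) at level $k+1$.

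\emph{Step 3: the logit of $\star$ falls.} Let $\sigma$ be the first time with $e^k_\sigma<v-\xi$. By monotonicity and Lemma~\ref{lem:est}(ii), $T<\sigma\le U_k$. The formulas for the gaps give
\begin{align*}
g_t(\star)-g_t(b)&\ge\delta_k-\delta_{k+1}-3\xi\ge\xi&&(t<\sigma),\\
g_t(\star)-g_t(c)&\ge\delta_k-\delta_{k+1}-4\xi\ge\xi&&(T/2\le t<\sigma).
\end{align*}
By Lemma~\ref{lem:order}, $\theta_t(\star)\le\theta_t(b)$ for $t\le\sigma$, and so $p_t\le1/2$. For $T/2\le t<\sigma$, it follows that $g_t(\star)-e^{k+1}_t\ge\xi/2$, and hence
\begin{equation}\label{eq:u}
u_{t+1}-u_t\ge M^{-k-1}p_t\,\xi/2.
\end{equation}

Consider the window $T-T/\Gamma\le t<T$, whose length is an integer. There $|D_t|\le\Gamma/T$ by \eqref{eq:flat}, and $e^{k+1}_t-g_t(b)\ge-|D_t|$ by \eqref{eq:advb}. Since $\pi_t(b)-\pi_t(c)$ has the sign of $y_t$, \eqref{eq:diff} gives $|y_{t+1}|\ge|y_t|-|D_t|$. Summing backward from $y_T=0$ shows that $|y_t|\le1$ throughout the window.

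By \eqref{eq:coord} and $\theta_t(\star)\le\theta_t(b)$, every logit in the window is thus at most $\theta_t(\star)+u_t+1$. So $p_t\ee^{u_t}\ge1/(3A)$, and \eqref{eq:u} gives $\ee^{u_{t+1}}-\ee^{u_t}\ge\delta M^{-k-6}$. Put $R:=\delta TM^{-15k}$, which is at least $1$ by \eqref{eq:scales}. Summing over the window, and using \eqref{eq:u} on $[T,\sigma)$,
\[
\ee^{u_\sigma}\ge\ee^{u_T}\ge\delta TM^{-11k-6}\ge MR.
\]
Since $u_\sigma,y_\sigma\ge0$, we have $\theta_\sigma(b)\ge0$. Therefore $W_\sigma\ge(MR)^{m/A}-1\ge2R^{m/A}$.

\emph{Step 4: level $k+1$ is trapped.} For $t\ge\sigma$ we have $D_t\ge\xi/\Gamma$. All three gaps are then at most $2\delta$, so $\Lambda_t\ge-4\delta$. Apply Lemma~\ref{lem:trap} with $\omega=M^{-k-1}$, $\nu=\xi/\Gamma$, and $\mu=4\delta$. Here $\delta M^{-11k-6}\le\tau\le\delta$, so
\[
L\ge\delta^{-1}\big(M^{-11k-8}R\big)^m\ge T_{k+1}.
\]
By \eqref{eq:scales}, $T_{k+1}\ge2U_k\ge2\sigma$. The lemma gives $4\delta\,p_{T_{k+1}}\le2/T_{k+1}$, which implies (b) at level $k+1$.
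\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N\ge1000$ be the smallest integer with $M^{(N-270)\kappa_H}\ge t$. Either $N=1000$ or $M^{N-271}<t^{1/\kappa_H}$. In both cases $\delta\ge M^{-1000}t^{-1/\kappa_H}$. Proposition~\ref{prop:hard} provides an instance with
\begin{equation}\label{eq:final}
e^H_t(x)\ge\tfrac12M^{-1000}t^{-1/\kappa_H}.
\end{equation}
The proposition applies to \eqref{eq:PG}, because the visitation measures are polynomials in the policy and the transition probabilities. Multiplying \eqref{eq:final} by $H\rho(x)\ge2/M$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:c}]
At level $1$, and at states whose actions are identical, $p_t\ge1/A$. At any other state, $e_t\ge(1-p_t)\Delta/H$. Put $\eps:=\Delta/(2H)$. If $e_t\le\eps$, then $p_t\ge1/2$. Otherwise, \eqref{eq:pfloor} gives $p_t\ge\eps^{\kappa_H-1}M^{-40\kappa_H}$. The first claim follows from $\kappa_H\le2(\kappa_H-1)$ and $2H\le M^2$.

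For the second claim, take the largest $N$ with $\delta=M^{-N}\ge\Delta$. Then $N\ge1000$ and $\delta<M\Delta$. The instance of Proposition~\ref{prop:hard} is $\Delta$-separated and has $c_{\inf}\le(M^{270}\delta)^{\kappa_H-1}$.
\end{proof}

\section{Discounted MDP Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Let $\omega:=\eta\rho_{\min}/(1-\gamma)$, $\bar w:=\eta/(1-\gamma)^2$, and $\xi:=(1-\gamma)^3\eps\le1$. With $E_t:=\max_se_t(s)$, every state has $f_t\le\gamma E_t$. Set $t_0:=0$ and $G_j:=1+16\bar wt_j$, and let $t_{j+1}$ be the smallest integer greater than $t_j+(3/\omega)(2mG_j/\xi)^m$. Lemma~\ref{lem:escape} with $\sigma=t_j$ has $G\le G_j$, so
\[
E_{t_{j+1}}\le\gamma E_{t_j}+\xi.
\]
Let $F:=14A/((1-\gamma)^4\rho_{\min}\eps)$. Since $\bar w/\omega=1/((1-\gamma)\rho_{\min})$,
\[
G_{j+1}\le G_j+4+48\frac{\bar w}\omega\Big(\frac{2mG_j}\xi\Big)^m\le49\frac{\bar w}\omega\Big(\frac{2mG_j}\xi\Big)^m\le(FG_j)^m.
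\]
Hence $\eta t_j\le G_j\le F^{2m^j}$. Choose $j:=\lceil\log(\eps_0/\eps)/\log(1/\gamma)\rceil+1$. Then $m^j\le A^2(\eps_0/\eps)^{1/\alpha}$, and for all $t\ge t_j$,
\[
\|V^\star-V^{\pi_t}\|_\infty\le\gamma^j\eps_0+\frac\xi{(1-\gamma)^2}\le\gamma\eps+(1-\gamma)\eps=\eps.
\]

For the last claim, Lemma~\ref{lem:escape} with $\sigma=T$ and $\xi=1$ gives $1/p_t\le(2m(1+4T))^m$ for $t\le T$. For $t\ge T$, separation gives $p_t\ge1/2$, except at states with identical actions, where $p_t\ge1/A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
For the upper bound, take $\eps=C(\log\log t/\log t)^\alpha$ with $C\ge1$. There is nothing to prove if $\eps>\eps_0$. Otherwise, since $\rho_{\min}\ge1/\log t$, the logarithm of the bound in Theorem~\ref{thm:disc} is at most $\log(1/\eta)+\mathcal O(C^{-1/\alpha}\log t)$. This is below $\log t$ for large $C$ and $t$.

For the lower bound, let $H\ge2$ be the smallest integer with $m^{H-2}\ge\log t$. Then $H=\mathcal O(\log\log t)$, $t^{1/\kappa_H}\le\ee$, and $\gamma^H\ge\gamma^3(\log t)^{-\alpha}$. Put $M:=\lceil\max\{64,A,(2H+1)/(\eta\gamma)\}\rceil$.

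We turn Definition~\ref{def:inst} into a discounted MDP with the $2H+1$ states $(x,k)$ and $(z,k)$ for $k\in[H]$, and $o$. Transitions lower the level by one, and level $1$ leads to $o$. An action of cost $\ell$ at level $k$ has reward $1-\gamma^k\ell$, and $o$ has reward $1$. By induction on $k$, the discounted gap $V^\star-Q^\pi$ at $(s,k)$ equals $\gamma^kg^k(s,\cdot)$, where $g^k$ is the normalized gap of the same policy in the finite-horizon instance. Discounted PG therefore coincides with \eqref{eq:local} on that instance, with weights
\[
w_t=\frac{\eta\gamma^k\,d^{\pi_t}_\rho(s,k)}{1-\gamma}\in\Big[\frac{\eta\gamma^k}{2H+1},\frac14\Big]\subseteq\Big[M^{-k},\frac14\Big].
\]
The weight at $o$ is irrelevant, because its logits never move. The weights are continuous in the parameters and the logits, so Proposition~\ref{prop:hard} applies and gives \eqref{eq:final}. The gap at $(x,H)$ after $t$ iterations is thus at least $\gamma^HM^{-1000}/(2\ee)$. Since $M=\mathcal O(\log\log t)$, the claim follows.
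\end{proof}

\end{document}
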